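# Nonnegative Blind Source Separation by Blockwise Determinant Maximization: The Optimal Order of the Block Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Determinant maximization identifies sufficiently scattered nonnegative sources, but this guarantee concerns the global maximum, whereas algorithms improve the unmixing matrix a few rows at a time. We determine, up to an absolute constant, how many rows must be updated jointly. Consider a noise-free, full-column-rank mixture of $n$ normalized sources that satisfy the expanded sufficiently scattered condition with parameter $p$, where $1\le p^2<n-1$. We prove that the smallest block size for which every blockwise maximum of every such mixture separates the sources is $\Theta\big(n/(n-p^2)\big)$. Row-by-row maximization can fail once $p^2$ exceeds about $n/2$. In contrast, for $p^2\le(1-\eta)n$, blocks of $O(1/\eta)$ rows suffice for any number of sources. For fixed $\eta$ and large $n$, a block ascent then recovers the sources exactly from every nonsingular start, using polynomially many linear programs. Neither independence nor pure-source samples are required. The constant in the upper bound is large and has not been optimized.

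**Index Terms**—Blind source separation, nonnegative sources, determinant-based sparseness measure, sufficiently scattered condition, block coordinate ascent.

## I. Introduction

Nonnegative blind source separation (NBSS) seeks to recover nonnegative signals from unknown linear mixtures of them. Its methods differ mainly in what they assume about the sources. Nonnegative independent component analysis [2] relies on statistical independence. The geometric methods of [3], [4] allow dependent sources but need *pure-source samples*, that is, instants at which only one source is active.

Determinant methods were designed to need less. Wang *et al.* [5] maximized the volume spanned by the outputs. Yang *et al.* [1] introduced the D-measure $D(\mathbf Y)=\det(\mathbf Y\mathbf Y^T)$ of joint sparseness and maximized it by iterative sparseness maximization (ISM), one row of the unmixing matrix at a time. The identifiability theorem of [1] assumes a normalized square source submatrix with D-measure one, which still amounts to pure-source samples.

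That assumption was later replaced by the sufficiently scattered condition (SSC), both for this criterion [6], [7] and for minimum-volume simplices [8], [9]. The expanded SSC [9], [10] grades the condition by a parameter $p$. Pure-source samples correspond to $p=1$, and the SSC corresponds to the whole range $p^2<n-1$. All of these theorems, including the robustness result of [10], describe a *global* optimum.

The algorithms in [1], [5]–[7] work row by row, and related iterative schemes are given in [11], [12]. Methods with recovery guarantees beyond pure-source samples exist, but they work differently, for example by intersecting faces [13] or enumerating facets [14]. General results on local search for determinants [15], [16] give approximation factors that grow superexponentially with the dimension, and so do not imply separation.

This leaves a gap between the two ideas of [1]: the sources should be the sparsest outputs, and they should be reachable by changing few outputs at a time. In this paper we determine how few. Let $b^*(n,p)$ be the least $b$ such that, for all sources satisfying the expanded SSC with parameter $p$, every feasible nonsingular solution that cannot be improved by changing $b$ rows separates the sources. In the noise-free model we prove

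$$\frac1{10}\cdot\frac{n}{n-p^2}\;<\;b^*(n,p)\;\le\;\left\lceil 2^{28}\,\frac{n}{n-p^2}\right\rceil,\qquad 1\le p^2<n-1. \tag{1}$$

Thus, when $p^2\le(1-\eta)n$, the global optimality assumed in [6], [7] can be replaced by optimality over $O(1/\eta)$ rows. We also turn this into an algorithm that, for fixed $\eta$ and large $n$, needs polynomially many linear programs (LPs). To our knowledge, the trade-off (1) is new. It settles the order of $b^*$, but the upper constant is far too large to serve as a design rule.

Section II gives the model, the recovery theorem and the algorithm. Section III constructs mixtures on which smaller blocks fail, and Section IV concludes. The proofs are in the appendices.

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbf e_j$, $\mathbf 1$ | $j$th coordinate row vector, all-one column vector |
| $\Delta$ | convex hull of $\mathbf e_1,\dots,\mathbf e_n$ |
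| $\operatorname{cone}(\mathbf S)$ | cone generated by the columns of $\mathbf S$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean norm, Frobenius norm |
| $\operatorname{Var}(\mathbf h)$ | $E\lVert\mathbf h-E\mathbf h\rVert^2$ |
| $x_+$ | $\max(x,0)$ |

## II. NBSS by Blockwise Determinant Maximization

We consider the mixing and unmixing models

$$\mathbf X=\mathbf A\mathbf S,\qquad \mathbf Y=\mathbf W\mathbf X,$$

with $\mathbf A\in\mathbb R^{m\times n}$, $\mathbf S\in\mathbb R^{n\times K}$ and $\mathbf W\in\mathbb R^{n\times m}$. The assumptions are as follows.

- **A1)** $\mathbf S\ge0$, and each row of $\mathbf S$ sums to one.
- **A2)** $\mathbf A\ge 0$ has full column rank.
- **A3)** For some $p\ge1$ with $p^2<n-1$,
$$\mathcal C_p:=\{\mathbf x\ge0:\ \mathbf 1^T\mathbf x\ge p\|\mathbf x\|\}\subseteq\operatorname{cone}(\mathbf S).$$

The first two are those of [1], and the third is the expanded SSC. It is imposed on the normalized sources, which matters because row scaling can change the scattering [19]. Throughout, $q=\sqrt{n-p^2}>1$.

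### A. Scattering condition

A combination $\mathbf z\mathbf S$ of the sources is nonnegative and sums to one exactly when the row vector $\mathbf z$ belongs to

$$\mathcal P=\{\mathbf z:\ \mathbf z\mathbf S\ge0,\ \mathbf z\mathbf 1=1\}\supseteq\Delta .$$

The dual cone of $\mathcal C_p$ is the sum of the nonnegative orthant and $\{\mathbf g:\mathbf g\mathbf 1\ge q\|\mathbf g\|\}$ [10, Lemma 2]. This gives the only consequence of A3) that we need, apart from $\operatorname{rank}\mathbf S=n$.

**Lemma 1 ([10]).** *Under A3), every $\mathbf z\in\mathcal P$ can be written as*

$$\mathbf z=(1-t)\mathbf d+t\mathbf g,\qquad 0\le t\le1,\quad \mathbf d\in\Delta,\quad \|\mathbf g\|\le1/q. \tag{2}$$

In particular, $\mathcal P$ is a polytope in the unit ball, and its only points of norm one are the $\mathbf e_j$.

### B. NBSS model

Discard any zero rows of $\mathbf X$ and normalize the others to sum to one, so that $\mathbf A\mathbf 1=\mathbf 1$. The model of [1] is

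$$\text{Maximize } D(\mathbf W\mathbf X)\quad\text{s.t.}\quad \mathbf W\mathbf X\ge0,\ \ \mathbf W\mathbf 1=\mathbf 1. \tag{3}$$

Put $\mathbf Z=\mathbf W\mathbf A$. Then $D(\mathbf W\mathbf X)=\det(\mathbf Z)^2D(\mathbf S)$, and every $n\times n$ matrix $\mathbf Z$ arises from some $\mathbf W$. Hence, for any $m\ge n$, (3) maximizes $|\det\mathbf Z|$ over matrices with rows $\mathbf z_i\in\mathcal P$. Separation means that $\mathbf Z$ is a permutation matrix.

Let $\boldsymbol\lambda_i$ be the $i$th column of $\mathbf Z^{-1}$, and let $\boldsymbol\lambda_I$ collect the columns indexed by a set $I$. If $\mathbf Z'$ results from replacing the rows in $I$ by those of a matrix $\mathbf V$, then

$$\det\mathbf Z'=\det\mathbf Z\cdot\det(\mathbf V\boldsymbol\lambda_I). \tag{4}$$

We call $|\det(\mathbf V\boldsymbol\lambda_I)|$ the *gain* of the replacement.

**Definition 1.** Let $\Gamma\ge1$. A nonsingular $\mathbf Z$ with rows in $\mathcal P$ is *$(b,\Gamma)$-optimal* if no replacement of at most $b$ rows by points of $\mathcal P$ has gain above $\Gamma$. It is *$b$-optimal* if this holds with $\Gamma=1$.

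Exact row-by-row maximization stops at 1-optimal matrices, and the $n$-optimal matrices are the solutions of (3). Our main estimate is the following.

**Proposition 1.** *Assume A1)–A3) and $2^{28}n/q^2\le b\le n$. Let $\mathbf Z$ be $(b,\Gamma)$-optimal, with rows $\mathbf z_i=(1-t_i)\mathbf d_i+t_i\mathbf g_i$ as in (2). Then, for every $i$,*

$$t_i\le4\ln\Gamma\qquad\text{and}\qquad\|\boldsymbol\lambda_i\|\le\Gamma^2q/8 .$$

*Proof:* See Appendix A. ∎

### C. Algorithm derivation

By (4), the best replacement for row $i$ maximizes $|\mathbf z\boldsymbol\lambda_i|$ over $\mathcal P$, which takes two LPs [5], [6]. A *row update* replaces $\mathbf z_i$ by a maximizer that is a vertex of $\mathcal P$.

Larger blocks need only be optimized approximately. The following *block test* looks for a gain above $3/2$.

First try all single rows. If none has gain above $3/2$, then for each $I$ of size $b$ the set

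$$\mathcal B_I=\operatorname{conv}\{\pm\mathbf z\boldsymbol\lambda_I:\mathbf z\in\mathcal P\}\subset\mathbb R^b$$

contains the unit $\ell_1$ ball and lies in $[-\frac32,\frac32]^b$. Take a $1/(12b^2)$-net of the unit sphere of $\mathbb R^b$ with at most $(25b^2)^b$ points. For each net point $\mathbf v$, find a vertex of $\mathcal P$ maximizing $|\mathbf z\boldsymbol\lambda_I\mathbf v|$. Then try all $b$-tuples of these vertices as replacements for the rows in $I$.

Let $\mathcal B_I'$ be the symmetric convex hull of the images of these vertices. The support functions of $\mathcal B_I$ and $\mathcal B'_I$ agree on the net and are $\frac32\sqrt b$-Lipschitz. That of $\mathcal B_I$ is at least $1/\sqrt b$ on the sphere. Hence $\mathcal B'_I\supseteq(1-\frac1{4b})\mathcal B_I$. By multilinearity, the best tuple achieves at least $(1-\frac1{4b})^b\ge\frac34$ of the best possible gain. Therefore, **if the test finds no gain above $3/2$, then $\mathbf Z$ is $(b,2)$-optimal.**

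The resulting block ISM algorithm is:

1. *Preprocessing:* Normalize $\mathbf X$ and keep $n$ linearly independent rows.
2. *Initialization:* Take any nonsingular $\mathbf W$ whose rows sum to one. It need not be feasible. Update rows $1,\dots,n$ once.
3. *Updating:* Run the block test. If it finds a gain above $3/2$, make that replacement. Otherwise, update the next row in cyclic order.
4. *Stop:* Stop when Step 3 has taken its second branch $n$ times in succession. Otherwise, repeat Step 3.

The algorithm uses only the observations, since $\mathbf z\mathbf Z^{-1}=\mathbf w\mathbf W^{-1}$ for $\mathbf z=\mathbf w\mathbf A$.

### D. Source identifiability and computational complexity

**Theorem 1 (Identifiability From Blockwise Optimality).** *Assume A1)–A3), and let*

$$b\ge\min\Big\{n,\ \frac{2^{28}\,n}{n-p^2}\Big\}.$$

*Then every $b$-optimal matrix $\mathbf Z=\mathbf W\mathbf A$ is a permutation matrix.*

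*Proof:* See Appendix B. ∎

**Theorem 2 (Global Convergence).** *Assume A1)–A3) and $2^{28}n/(n-p^2)\le b\le n$. From every nonsingular start, block ISM stops after $O(n^2\log n)$ executions of Step 3 and returns the sources exactly, up to permutation. It solves $O\big((25b^2)^b\,n^{b+2}\log n\big)$ LPs, each with $n$ variables and $K+1$ constraints.*

*Proof:* See Appendix C. ∎

*Remark 1:* A short argument with a small constant is available under a stronger hypothesis. Suppose that every vertex of $\mathcal P$ other than the $\mathbf e_j$ has norm at most $1/q$. Let $\mathbf Z$ be $b$-optimal with vertex rows, of which $s\ge1$ are not coordinate vectors. Choose a set $I$ of $l=\min(b,s)$ such rows. The matrix $\boldsymbol\lambda_I$ has at most $s$ nonzero rows, and its minors are at most one in modulus. Writing $\mathbf Z_I$ for the chosen rows, the Cauchy–Binet formula and Hadamard's inequality give

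$$1=\det(\mathbf Z_I\boldsymbol\lambda_I)^2\le\det(\mathbf Z_I\mathbf Z_I^T)\det(\boldsymbol\lambda_I^T\boldsymbol\lambda_I)\le q^{-2l}\binom sl .$$

This is impossible if $b\ge \mathrm e\,n/q^2$. Under A3) alone, however, spurious vertices may lie arbitrarily close to $\Delta$ and have norm close to one. These vertices are the difficulty in Proposition 1.

## III. Examples and Lower Bounds

### A. Sources with few zeros

Let $p^2=(1-\eta)n$ and $p'^2=(1-2\eta)n$, with $0<\eta<1/2$ fixed and $n$ large. On the plane $\mathbf 1^T\mathbf x=1$, choose a polytope between the concentric balls $\|\mathbf x\|\le1/p$ and $\|\mathbf x\|\le1/p'$, and intersect it with the nonnegative orthant. The result has $\mathbf 1/n$ in its relative interior. Its vertices can therefore be scaled positively to form the columns of a matrix $\mathbf S$ satisfying A1) and A3).

By the Cauchy–Schwarz inequality, every sample then has at least $(1-2\eta)n$ active sources. Theorems 1 and 2 apply to these dense sources with a block size independent of $n$.

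### B. Failure of smaller blocks

**Theorem 3 (Lower Bound).** *In each of the following cases, there are sources satisfying A1) and A3) for which some $b$-optimal matrix is not a permutation matrix:*

1. *$1\le p^2<n-1$ and $1\le b\le n/\big(10(n-p^2)\big)$;*
2. *$b\ge1$ and $0<\eta<1/(b+1)$ are fixed, $p^2=(1-\eta)n$, and $n$ is sufficiently large.*

*Proof:* See Appendix D. ∎

Theorem 1 and case 1 prove (1). Case 2 with $b=1$ shows that row-by-row maximization can fail for any fixed ratio $p^2/n\in(1/2,1)$. In all of these examples the global maximum of (3) does separate the sources, so the failure is due to the block size alone.

## IV. Conclusion

For noise-free mixtures satisfying the expanded SSC, blocks of $\Theta(n/(n-p^2))$ rows are sufficient, and in the worst case necessary, for every blockwise maximum of the D-measure to separate the sources. When $p^2\le(1-\eta)n$ with $\eta$ fixed and $n$ large, a bounded block size gives exact recovery from every nonsingular start with polynomially many LPs. The best constant in (1) and the behavior of blockwise maxima under noise remain open.

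## Appendix A
## Proof of Proposition 1

We allow replacement rows from a Euclidean ball of radius $R/\sqrt n$, in addition to the $\mathbf e_j$. For $R=1$ this gives no extra gain. For $R$ of order $\sqrt n/q$ it gives a gain whenever some $t_i>0$. We show that doubling $R$ achieves little more than allowing $O(R^2)$ further rows to change, and we compare the two estimates. Bounding the minors of an inverse through maximality is the maximal-volume principle [17].

Put $\kappa=\sqrt n/q\ge1$ and $\nu_0=\lceil2^{27}\kappa^2\rceil\le n$. Let $I_0$ index the $\nu_0$ largest $t_i$, and set

$$T=\sum_{i\in I_0}t_i,\qquad \tau=T/\nu_0 .$$

Then $t_k\le\tau$ for $k\notin I_0$, and $\|\mathbf g_i\|\le\kappa/\sqrt n$ for all $i$.

An *$R$-atom* is a row vector that is one of the $\mathbf e_j$ or has norm at most $R/\sqrt n$. Let $\mathcal Q_R$ be the convex hull of the $R$-atoms and their negatives. For $\nu\ge\nu_0$, let $\Phi(R,\nu)$ be the largest gain obtained by replacing the rows of $\mathbf Z$ in a set $I\supseteq I_0$, $|I|\le\nu$, by points of $\mathcal Q_R$.

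The function $\Phi$ is positive and nondecreasing in both arguments. By multilinearity, its value is attained at atoms. Since $\mathcal Q_1$ is the unit $\ell_1$ ball and $\mathbf e_j\in\mathcal P$,

$$\Phi(1,b)\le\Gamma. \tag{5}$$

The first lemma says that a replacement which is hard to improve uses few rows from the ball.

**Lemma 2.** *Let $1\le R\le8\kappa$, $\varepsilon>0$ and $\varepsilon\ge8\tau\kappa/R$. Let $\hat{\mathbf Z}$ be nonsingular and obtained from $\mathbf Z$ by replacing the rows in $I\supseteq I_0$. Suppose that the new rows are $\mathbf e_j$, $j\in J$, and $r\ge1$ vectors $\mathbf u_1,\dots,\mathbf u_r$ of norm at most $2R/\sqrt n$.*

*Let $\mathbf F\in\mathbb R^{n\times r}$ collect the columns of $\hat{\mathbf Z}^{-1}$ corresponding to $\mathbf u_1,\dots,\mathbf u_r$. For $k\notin I$, let $\boldsymbol\mu_k$ be the column corresponding to $\mathbf z_k$. Suppose that*

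$$|\det(\mathbf V\boldsymbol\mu_L)|\le \mathrm e^{\varepsilon|L|},\qquad |\det(\mathbf V'[\mathbf F\boldsymbol\theta,\ \boldsymbol\mu_L])|\le \mathrm e^{\varepsilon|L|} \tag{6}$$

*for all $L$ disjoint from $I$ with $0\le|L|\le1/\varepsilon$, all unit vectors $\boldsymbol\theta\in\mathbb R^r$, and all $\mathbf V,\mathbf V'$ of the appropriate sizes whose rows are $R$-atoms. Then $r\le2^{17}\varepsilon R^2$.*

*Proof.* Write $\mathbf f_j=\mathbf e_j\mathbf F$ and $\mu_{jk}=\mathbf e_j\boldsymbol\mu_k$. The indices $k,l$ always range outside $I$. From $\hat{\mathbf Z}\hat{\mathbf Z}^{-1}=\mathbf I$,

$$\mathbf z_k\mathbf F=\mathbf 0,\qquad \mathbf z_k\boldsymbol\mu_k=1,\qquad \mathbf z_k\boldsymbol\mu_l=0\quad(l\ne k),$$

and both $\mathbf f_j$ and $\mu_{jk}$ vanish for $j\in J$.

By (6) with $L=\emptyset$, we have $\|\mathbf u\mathbf F\|\le1$ for every $R$-atom $\mathbf u$. Thus $\|\mathbf f_j\|\le1$, and each column of $\mathbf F$ has norm at most $\sqrt n/R$. The $a$th column has inner product one with $\mathbf u_a$, so

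$$\|\mathbf F\|_F^2\ge\frac{rn}{4R^2}. \tag{7}$$

Since $\|\mathbf F\|_F^2\le n$, this gives $r\le4R^2$, which proves the lemma if $\varepsilon>1/24$. Assume from now on that $\varepsilon\le1/24$. We bound $\|\mathbf F\|_F^2$ more sharply in five steps.

*1) Rows as means of random atoms.* Let $\boldsymbol\xi_k$ be independent random rows. The row $\boldsymbol\xi_k$ equals $\mathbf e_j$ with probability

$$\pi_{kj}=\frac{(1-t_k)d_{kj}}{1+\varepsilon},$$

and equals $t_k\mathbf g_k/(\varepsilon+t_k)$ with the remaining probability $(\varepsilon+t_k)/(1+\varepsilon)$. The last value is an $R$-atom because $t_k\kappa\le\varepsilon R$. Also $t_k\le\varepsilon$, because $R\le8\kappa$. Hence

$$E\boldsymbol\xi_k=\frac{\mathbf z_k}{1+\varepsilon},\qquad\sum_j\pi_{kj}\ge1-2\varepsilon .$$

By (6), $|\mathbf u\boldsymbol\mu_k|\le \mathrm e^\varepsilon$ for every $R$-atom $\mathbf u$. Consequently $\|\boldsymbol\mu_k\|\le \mathrm e^\varepsilon\sqrt n/R$ and $\delta_{kj}:=\mathrm e^\varepsilon-\mu_{jk}\ge0$. Since $E[\boldsymbol\xi_k\boldsymbol\mu_k]=1/(1+\varepsilon)$,

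$$\sum_j\pi_{kj}\delta_{kj}\le \mathrm e^\varepsilon-\frac1{1+\varepsilon}\le3\varepsilon,\qquad
\operatorname{Var}(\boldsymbol\xi_k\boldsymbol\mu_k)\le \mathrm e^{2\varepsilon}-\frac1{(1+\varepsilon)^2}\le5\varepsilon. \tag{8}$$

Define

$$v_k=E\|\boldsymbol\xi_k\mathbf F\|^2=\operatorname{Var}(\boldsymbol\xi_k\mathbf F),\qquad \alpha_j=\sum_k\pi_{kj}.$$

Note that $\sum_j\alpha_j\le n$.

*2) The random atoms cover most coordinates outside $J$.* For $j\notin J$, the $j$th diagonal entry of $\hat{\mathbf Z}^{-1}\hat{\mathbf Z}=\mathbf I$ reads

$$1=\sum_{a}F_{ja}u_{aj}+\sum_k\mu_{jk}\big((1+\varepsilon)\pi_{kj}+t_kg_{kj}\big).$$

As $(1+\varepsilon)\mathrm e^\varepsilon\le1+3\varepsilon$, it follows that

$$1-\alpha_j\le\sum_a|F_{ja}u_{aj}|+3\varepsilon\alpha_j+\tau\sum_k|\mu_{jk}g_{kj}| .$$

Sum over $j$, and apply the Cauchy–Schwarz inequality for each $a$ and each $k$. Using $\tau \mathrm e^\varepsilon\kappa/R\le\varepsilon$, we obtain

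$$\sum_{j\notin J}(1-\alpha_j)_+\le2r+4\varepsilon n. \tag{9}$$

Since $\sum_kv_k\ge\sum_j\alpha_j\|\mathbf f_j\|^2$, this yields

$$\|\mathbf F\|_F^2\le\sum_kv_k+2r+4\varepsilon n. \tag{10}$$

*3) Two rows sharing a coordinate.* For $k\ne l$, consider

$$\det\begin{bmatrix}\mathbf e_j\boldsymbol\mu_l&\mathbf e_j\boldsymbol\mu_k\\ \boldsymbol\xi_k\boldsymbol\mu_l&\boldsymbol\xi_k\boldsymbol\mu_k\end{bmatrix}.$$

Its mean is $\mu_{jl}/(1+\varepsilon)$. It vanishes when $\boldsymbol\xi_k=\mathbf e_j$, and it never exceeds $\mathrm e^{2\varepsilon}$ by (6). Therefore $\mu_{jl}\le \mathrm e^{3\varepsilon}(1-\pi_{kj})\le \mathrm e^{3\varepsilon}-\pi_{kj}$, and so

$$\pi_{kj}\le\delta_{lj}+3\varepsilon\qquad(k\ne l). \tag{11}$$

For each $j$, choose one $k$ maximizing $\pi_{kj}$. Call this pair $(k,j)$ *leading*, and denote the maximum by $\pi_j^*$. Apply (11) with this $k$, multiply by $\pi_{lj}$, and sum over $l\ne k$ and over $j$. By (8),

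$$\sum_j\pi_j^*(\alpha_j-\pi_j^*)\le6\varepsilon n .$$

Together with (9), this gives

$$\sum_{j\notin J}\pi_j^*(1-\pi_j^*)\le2r+10\varepsilon n. \tag{12}$$

*4) Many rows sharing a coordinate.* Call $(k,j)$ *tight* if $\delta_{kj}\le12\varepsilon$. A tight pair has $\mu_{jk}\ge1/2$, and in particular $j\notin J$. We claim that

$$\sum_{k\in L}v_k\le480 \tag{13}$$

whenever $|L|\le1/\varepsilon$ and all pairs $(k,j)$, $k\in L$, are tight for one common $j$.

Let $\mathbf V'$ have the rows $\mathbf e_j$ and $\boldsymbol\xi_k$, $k\in L$. Define a random row $\mathbf h\in\mathbb R^r$ by

$$\mathbf h\boldsymbol\theta=\det(\mathbf V'[\mathbf F\boldsymbol\theta,\boldsymbol\mu_L]).$$

Then $\|\mathbf h\|\le \mathrm e$ by (6). Replacing all random rows except $\boldsymbol\xi_k$ by their means gives

$$E[\mathbf h\mid\boldsymbol\xi_k]=(1+\varepsilon)^{1-|L|}\,\mathbf h_k,\qquad \mathbf h_k=(\boldsymbol\xi_k\boldsymbol\mu_k)\mathbf f_j-\mu_{jk}\,\boldsymbol\xi_k\mathbf F .$$

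By independence, the centered conditional means are projections of $\mathbf h$ onto mutually orthogonal subspaces, as in Hoeffding's decomposition [18]. Their variances therefore sum to at most $E\|\mathbf h\|^2\le \mathrm e^2$. Hence $\sum_{k\in L}\operatorname{Var}(\mathbf h_k)\le \mathrm e^4$. By (8),

$$\tfrac14v_k\le\mu_{jk}^2v_k\le2\operatorname{Var}(\mathbf h_k)+10\varepsilon .$$

Summing over $L$ proves (13), because $4(2\mathrm e^4+10)<480$.

*5) Summation.* By (8), the non-tight pairs of each row $k$ carry probability at most $1/4$. Its tight pairs thus carry at least $3/4-2\varepsilon\ge1/2$, and

$$\sum_kv_k\le2\sum_{(k,j)\text{ tight}}\pi_{kj}v_k. \tag{14}$$

For every pair, $v_k\le E\|\boldsymbol\xi_k\mathbf F-\mathbf f_j\|^2\le4(1-\pi_{kj})$. By (12), the leading tight pairs contribute at most $8r+40\varepsilon n$ to the last sum in (14).

Every other tight pair has $\pi_{kj}\le\pi_j^*\le15\varepsilon$ by (11). Fix $j$ and order these pairs by decreasing $v_k$. By (13), the first $\lfloor1/\varepsilon\rfloor$ of them contribute at most $7200\varepsilon$. Each later one has $v_k\le480/\lfloor1/\varepsilon\rfloor\le500\varepsilon$, so the later ones contribute at most $500\varepsilon\alpha_j$. The total over $j$ is at most $7700\varepsilon n$.

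Combining these bounds with (7), (10) and (14),

$$\frac{rn}{4R^2}\le18r+15484\,\varepsilon n .$$

Finally, $n\ge2^{28}\kappa^2\ge144R^2$, so $18r\le rn/(8R^2)$. Hence $r\le 8\cdot15484\,\varepsilon R^2\le2^{17}\varepsilon R^2$. ∎

**Lemma 3.** *For integers $1\le R\le8\kappa$ and $\nu\ge\nu_0$,*

$$\Phi(2R,\nu)\le\exp(2^{21}\tau\kappa R)\;\Phi(R,\nu+2^{19}R^2).$$

*Proof.* Put $N=2^{18}R^2$, and define the radii

$$R_h=\max\{R,\ 2^{1-h/N}R\},\qquad h=0,1,\dots,2N.$$

Choose $h$ maximizing $\Phi(R_h,\nu+h)$, and call the maximum $\Psi$. Then $\Psi\ge\Phi(2R,\nu)$. We may assume $\Psi>\Phi(R,\nu+2N)$, since otherwise the claim holds. This forces $h<N$.

Let $\hat{\mathbf Z}$ attain $\Psi$ with $R_h$-atoms as its new rows. Some number $r\ge1$ of these are not coordinate vectors; call them the ball rows. Halving them shows that

$$\Psi\le2^r\,\Phi(R,\nu+2N). \tag{15}$$

Gram–Schmidt orthogonalization, without normalization, preserves the determinant and does not increase norms. We may therefore take the ball rows to be orthogonal. Multiplying their block on the left by an $r\times r$ orthogonal matrix then keeps every row norm at most $R_h/\sqrt n$.

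We verify (6) with $\varepsilon=r/N$. Let $|L|\le1/\varepsilon\le N$, so that $h+|L|\le2N$. Replace the rows of $\hat{\mathbf Z}$ in $L$ by $\mathbf V$, and multiply the ball rows by $R_{h+|L|}/R_h\ge2^{-|L|/N}$. The result is admissible for $\Phi(R_{h+|L|},\nu+h+|L|)$, which is at most $\Psi$. By (4) applied to $\hat{\mathbf Z}$,

$$|\det(\mathbf V\boldsymbol\mu_L)|\le2^{r|L|/N}\le \mathrm e^{\varepsilon|L|}.$$

For the second inequality, first multiply the block of ball rows by an orthogonal matrix with first row $\boldsymbol\theta^T$. The inverse column of the first ball row becomes $\mathbf F\boldsymbol\theta$, and the $\boldsymbol\mu_k$ do not change. Replace that row and the rows in $L$ by $\mathbf V'$, and shrink the other ball rows as before. The same comparison applies.

If $\varepsilon\ge8\tau\kappa/R$, Lemma 2 would give $r\le2^{17}\varepsilon R^2=r/2$, which is impossible. Hence $r<8N\tau\kappa/R=2^{21}\tau\kappa R$, and (15) proves the lemma. ∎

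*Proof of the proposition.* Let $R^*$ be the power of two in $[8\kappa,16\kappa)$. Starting from $\nu=\nu_0+1$, apply Lemma 3 with $R=R^*/2,R^*/4,\dots,1$. These radii satisfy $\sum R<16\kappa$ and $\sum R^2<256\kappa^2/3$. The final block size is at most

$$\nu_0+1+2^{27}\kappa^2/3\le2^{28}\kappa^2\le b .$$

By (5),

$$\Phi(R^*,\nu_0+1)\le\exp(2^{25}\tau\kappa^2)\,\Gamma\le \mathrm e^{T/4}\,\Gamma. \tag{16}$$

On the other hand, $\mathbf g_i\in\frac18\mathcal Q_{R^*}$, so $\mathbf z_i/(1-t_i/2)\in\mathcal Q_{R^*}$. Using these vectors as the replacements for the rows in $I_0$ gives

$$\Phi(R^*,\nu_0+1)\ge\prod_{i\in I_0}(1-t_i/2)^{-1}\ge \mathrm e^{T/2}.$$

Comparison with (16) gives $T\le4\ln\Gamma$, which bounds every $t_i$. It also gives $\Phi(R^*,\nu_0+1)\le\Gamma^2$.

Now take $I=I_0\cup\{i\}$. Keep the rows in $I\setminus\{i\}$, which lie in $\mathcal Q_{R^*}$, and replace row $i$ by the vector of norm $R^*/\sqrt n$ parallel to $\boldsymbol\lambda_i^T$. The gain is $R^*\|\boldsymbol\lambda_i\|/\sqrt n$. Hence $\|\boldsymbol\lambda_i\|\le\Gamma^2\sqrt n/(8\kappa)=\Gamma^2q/8$. ∎

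## Appendix B
## Proof of Theorem 1

*1) The case $b\ge n$.* This is the known argument of [6], [7]. The identity matrix is feasible, so $|\det\mathbf Z|\ge1$. By Lemma 1 and Hadamard's inequality, all rows have norm one and are therefore coordinate vectors. As $\mathbf Z$ is nonsingular, it is a permutation matrix.

*2) The case $b<n$.* Proposition 1 with $\Gamma=1$ gives $t_i=0$ for all $i$, so every row lies in $\Delta$. For $i\ne l$, bilinearity gives

$$1=\sum_{j,j'}z_{ij}z_{lj'}\det\left(\begin{bmatrix}\mathbf e_j\\ \mathbf e_{j'}\end{bmatrix}[\boldsymbol\lambda_i,\boldsymbol\lambda_l]\right).$$

The weights are nonnegative and sum to one. Each determinant is at most one because $b\ge2$, and those with $j=j'$ vanish. Hence $z_{ij}z_{lj}=0$ for all $j$. The $n$ rows thus have disjoint nonempty supports among $n$ coordinates, and $\mathbf Z$ is a permutation matrix. ∎

## Appendix C
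## Proof of Theorem 2

The count of steps follows the argument for barycentric spanners in [15]. A row update preserves nonsingularity, since its gain is at least $\|\boldsymbol\lambda_i\|_\infty>0$.

During initialization, record $\boldsymbol\lambda_i/\|\boldsymbol\lambda_i\|_\infty$ just before row $i$ is updated, and make it the $i$th column of a matrix $\boldsymbol\Lambda$. At the end of the sweep, $\mathbf Z\boldsymbol\Lambda$ is triangular, with diagonal entries of modulus at least one. Hadamard's inequality gives $|\det\boldsymbol\Lambda|\le n^{n/2}$, so $|\det\mathbf Z|\ge n^{-n/2}$.

From then on, all rows lie in $\mathcal P$, and $|\det\mathbf Z|$ is nondecreasing and at most one. The first branch of Step 3 is therefore taken $O(n\log n)$ times, and the algorithm stops after $O(n^2\log n)$ executions of that step. Each execution solves at most $2n+2\binom nb(25b^2)^b$ LPs.

Whenever the second branch is taken, $\mathbf Z$ is $(b,2)$-optimal. Proposition 1 gives $\|\boldsymbol\lambda_i\|\le q/2$. For any $\mathbf z\in\mathcal P$ written as in (2),

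$$|\mathbf z\boldsymbol\lambda_i|\le(1-t)\|\boldsymbol\lambda_i\|_\infty+t/2 .$$

Taking $\mathbf z=\mathbf z_i$ shows that $\|\boldsymbol\lambda_i\|_\infty\ge1$. Some $\mathbf e_j$ attains the value $\|\boldsymbol\lambda_i\|_\infty$, so every maximizer has $t=0$ and lies in $\Delta$. A vertex of $\mathcal P$ that lies in $\Delta\subseteq\mathcal P$ is a vertex of $\Delta$. The update therefore returns a coordinate vector.

After $n$ successive updates of this kind, $\mathbf Z$ is a nonsingular matrix of coordinate rows, that is, a permutation matrix. ∎

## Appendix D
## Proof of Theorem 3

Suppose that a Hadamard matrix of order $s+1$ exists, where $2\sqrt b\le s\le n$. Normalize its first row and column to ones, delete them, and negate what remains. This gives an $s\times s$ matrix $\mathbf H$ with entries $\pm1$, with all row and column sums equal to one, and with $\mathbf H^T\mathbf H=(s+1)\mathbf I-\mathbf 1\mathbf 1^T$.

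Define $c$ by $1/c=1/\sqrt b-1/s$, so that $1<c\le2\sqrt b$. Put

$$\mathbf Z_0=c\,\frac{\mathbf H^T+\mathbf 1\mathbf 1^T}{s+1}-\frac{c-1}{s}\mathbf 1\mathbf 1^T,\qquad \mathbf Z=\operatorname{diag}(\mathbf Z_0,\mathbf I_{n-s}).$$

Direct multiplication shows that

$$\mathbf Z_0^{-1}=\frac1c\Big(\mathbf H+\frac{c-1}s\mathbf 1\mathbf 1^T\Big).$$

Its entries have modulus below $1/c+1/s=1/\sqrt b$. By Hadamard's inequality, its minors of order at most $b$ have modulus at most one, and the same then holds for $\mathbf Z^{-1}$. Each row of $\mathbf Z_0$ sums to one, has negative entries, and has squared norm

$$\frac1s+c^2\Big(\frac2{s+1}-\frac1s\Big)\le\frac{1+c^2}s .$$

Assume for the moment that

$$(1+c^2)/s\le1/q^2. \tag{17}$$

Then all rows of $\mathbf Z$ lie in the dual cone of $\mathcal C_p$, so the polyhedral cone $\{\mathbf x\ge0:\mathbf Z\mathbf x\ge0\}$ contains $\mathcal C_p$. It has $\mathbf 1$ in its interior. Its generators can therefore be scaled positively to sum to $\mathbf 1$, and we take them as the columns of $\mathbf S$. Assumptions A1) and A3) hold, and Farkas' lemma gives

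$$\mathcal P=\operatorname{conv}\{\mathbf e_1,\dots,\mathbf e_n,\mathbf z_1,\dots,\mathbf z_n\}.$$

By multilinearity, the largest gain of any block is attained at these generating points. If the resulting matrix is nonsingular, it is, up to row order, $\mathbf Z$ with at most $b$ rows replaced by coordinate vectors. By (4), the gain is the modulus of a minor of $\mathbf Z^{-1}$ of order at most $b$, and so it is at most one. Thus $\mathbf Z$ is $b$-optimal, although it is not a permutation matrix.

It remains to choose $s$ so that (17) holds.

*Case 1.* Take the largest $s\le n$ for which $s+1$ is a power of two. Then $s\ge n/2>5b\ge2\sqrt b$, and

$$\frac{1+c^2}s\le\frac{5b}s\le\frac{10b}n\le\frac1{q^2}.$$

*Case 2.* Take the largest prime $s\le n$ with $s\equiv3\pmod4$. A Hadamard matrix of order $s+1$ exists by Paley's construction [20]. The prime number theorem for arithmetic progressions gives $s/n\to1$. Hence $c^2\to b$ and $q^2(1+c^2)/s\to\eta(1+b)<1$. ∎
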